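# A Square-Root Law for Sequential Paging under an Average Delay Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamachari, Gau, Wicker and Haas minimize the average cost of paging $n$ cells in $w$ zones, subject to an average delay constraint, in time $O(wn^2A)$, where $A$ is the number of delay levels. We study how far the dependence on $A$ can be removed. Suppose that the cell probabilities differ by a factor of at most $\kappa$, and put $m=\min\{w,\sqrt{w\ln\kappa}\}$. For fixed $w$ and $\kappa$ with $m\ge5$, the worst-case number of steps in the optimal cost–delay curve is $n^{\Theta(m)}$. For every $\varepsilon>0$ and $\kappa>1$, the curve can have $A^{1-\varepsilon}$ steps with a sufficiently large constant number of zones. Deciding a single pair of cost and delay bounds is equivalent to $\Theta(m)$-SUM, up to polynomial changes of size. None of these results uses a complexity hypothesis.

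**Keywords:** sequential paging, average delay, Pareto frontier, lower bounds, $k$-SUM

## 1. Introduction

A cellular network must find a mobile user before it can deliver a call. Searching the likely cells first saves bandwidth, but each unsuccessful round keeps the caller waiting. Rose and Yates [14] showed that cells should be searched in order of probability, so that a designer need only choose where each round ends.

With a bound $w$ on the number of rounds alone, this choice is easy. Bar-Noy, Feng and Golin [5] use the Monge property to make it in $O(wn)$ time for $n$ cells. The underlying Monge path problem is studied further in [4,6].

A bound on the *average* number of rounds is harder to handle. A continuous relaxation is used in [14], and Abutaleb and Li [3] argue that the discrete problem is NP-complete. Krishnamachari, Gau, Wicker and Haas [10] solve it in $O(wn^2A)$ time by tabulating the best cost at each of $A$ delay levels. However, $A$ is exponential in the number of digits of the probabilities. Exhaustive search avoids this dependence, but examines $O(n^{w-1})$ schemes.

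For paths with two criteria in general graphs, exponentially large tradeoff curves [9] and reductions from Subset Sum and $k$-SUM [1] are known. Those constructions choose the graph and both criteria freely. In paging, one monotone sequence determines both criteria, and every partition is available. As far as we know, no earlier lower bound describes the dependence on $w$ or applies to nearly uniform distributions.

We show that the governing quantity is

$$m=\min\{w,\sqrt{w\ln\kappa}\},\tag{1}$$

where $\kappa$ bounds the ratio of the largest cell probability to the smallest. The tradeoff curve never has more than $4^wn^{18m+6}$ steps. For fixed $w$ and $\kappa$, it can have $\Omega(n^{\lfloor m/5\rfloor})$ steps. Thus the exponent has order $w$ for unrestricted distributions and order $\sqrt w$ for distributions within one percent of uniform. It stays bounded as $w$ grows exactly when $\kappa=1+O(1/w)$. The same examples show that the table of [10] can contain $A^{1-\varepsilon}$ different values.

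An algorithm might find one point of the curve without listing the others. We therefore also give reductions in both directions between that problem and $k$-SUM with $k=\Theta(m)$. Disproofs of the Exponential Time Hypothesis appeared in 2026 (see [11]), and we use neither that hypothesis nor its strong form.

Section 2 fixes the notation. Section 3 bounds the size of the tradeoff curve, section 4 treats a single delay constraint, and section 5 concludes. The proofs are collected in the appendix.

## 2. Definitions and notation

The cells have integer *weights* $q_1\ge\dots\ge q_n\ge1$ with sum $Q$. The user is in cell $i$ with probability $q_i/Q$. The *spread* is $q_1/q_n$.

For given zone sizes, paging in this order minimizes both average cost and average delay [14], so we consider only this order. A *path* from $x$ to $y$ with $r$ zones is a sequence $s$ of integer *boundaries* $x=s_0<\dots<s_r=y$. Its $i$th zone consists of cells $s_{i-1}+1,\dots,s_i$. A *scheme* is a path from $0$ to $n$.

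Let $T(x)=\sum_{i>x}q_i$, interpolated linearly between integers. This function is convex. For any function $F$, put

$$L_F(s)=\sum_{i=0}^{r-1}(s_{i+1}-s_i)F(s_i),\qquad D_F(s)=\sum_{i=0}^{r-1}F(s_i).\tag{2}$$

Both expressions are linear in $F$. Both are at most $n\|F\|$ in absolute value, where $\|F\|$ is the maximum norm. We write $L=L_T$ and $D=D_T$. A scheme has average paging cost $L/Q$ and average delay $D/Q$. With at most $w$ zones, $A=wQ$ levels represent all delays exactly.

**Problem B** (in the form solved in [10]). Given the weights, a zone limit $w$ and a bound $D^*$, minimize $L$ over schemes with at most $w$ zones and $D\le D^*$. The *decision version* also supplies $L^*$ and asks whether $L\le L^*$ is attainable.

A pair $(L,D)$ attained in a family of paths is *efficient* if no different attained pair is at most as large in both coordinates. The efficient pairs of an instance are those of its schemes within the zone limit. They are the steps of the optimum as a function of $D^*$.

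Let $\mathcal C(w,\kappa)$ be the class of instances with zone limit at most $w$ and spread at most $\kappa$, and let $m$ be as in (1). The letter $c$ denotes an absolute constant, which may change between occurrences.

**An example.** Take $2u$ cells of weight 4, followed by $4u$ cells of weight 1. For an integer $h\in[u,2u]$, use zones of sizes $h,h,6u-2h$. Then

$$L=12uh+h(12u-4h)+(6u-2h)^2=36u^2,\qquad D=30u-6h.$$

The two boundaries can therefore slide together without changing the cost. Our construction places many independent motions of this kind in one distribution.

## 3. Size of the cost–delay tradeoff

### 3.1. Upper bound

**Definition.** A path with $r$ zones is a *run* if $r=1$, or if the weights of its cells differ by a factor of at most $1+1/r$. This property depends only on the endpoints and on $r$.

The cost is not a convex function of the boundaries in general. Within a run it is strongly convex, which limits the number of efficient pairs at any precision.

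**Theorem 1.** The runs with given endpoints and exactly $r$ zones have at most $2^{r-1}n^2$ efficient pairs.

*Proof.* See appendix. □

**Theorem 2.** In an instance of $\mathcal C(w,\kappa)$, every path with at most $w$ zones splits into at most $6m+2$ runs. The instance has at most $4^wn^{18m+6}$ efficient pairs. These can be listed, and problem B solved, in time $4^wn^{18m+c}\operatorname{polylog}A$.

*Proof.* See appendix. □

The algorithm is the dynamic program of [10] with dominated entries discarded, as in Nemhauser and Ullmann [13]. What is new is the bound on its running time.

### 3.2. Lower bound

Fix positive integers $a,k,N$, and put

$$\rho=1+\frac1a,\qquad U=2N\bigl(a(a+1)\bigr)^{2k},\qquad u_i=2Na^{2k-i}(a+1)^i\quad(0\le i<2k).$$

The *base distribution* has $2k$ consecutive *segments*. Segment $i$ contains $(a+1)u_i$ cells, each of integer weight $(U/u_i)^2$. For fixed $a$ and $k$, the number of cells is a constant multiple of $N$.

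For $0\le g<k$, segments $2g$ and $2g+1$ form *block* $g$. The position where they meet is its *junction*. Put $N_g=u_{2g}/a^2$, an integer that is at least $2N$. The *states* of block $g$ are $j=1,\dots,N_g-1$. In state $j$ the block is divided into $a+1$ zones of size $h$, followed by $a$ zones of size $h'$, where

$$h=a\bigl((a+1)N_g-j\bigr),\qquad h'=(a+1)(aN_g+j).\tag{3}$$

These sizes sum to the block length $a(a+1)(2a+1)N_g$. A scheme is *regular* if it divides every block according to some state.

**Theorem 3.** For the base distribution, every regular scheme minimizes the cost among schemes with at most $(2a+1)k$ zones. Every other minimizer has a boundary at a junction.

*Proof.* See appendix. □

Each block uses about $2a$ zones and adds about $4/a$ to the logarithm of the spread. Balancing these two quantities produces the square root in (1).

*Remark.* The segments grow in size and decrease in total probability. Theorem 8 of [10] asserts that, for $w$ such groups and $w$ zones, one zone per group is optimal. That assertion is false, and we do not use it. For groups of $1,2,20$ cells with total probabilities $0.4,0.35,0.25$, one zone per group costs $7.2$, while zones of sizes $3,10,10$ cost $6.75$.

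We next perturb the weights so that the states carry arbitrary numbers.

**Theorem 4** (Encoding). Label each state $j$ of each block $g$ with an integer $y_g(j)\in[0,t]$, where $t$ is a positive integer. One can compute new non-increasing positive integer weights on the same cells, with spread at most $\rho^{4k}$, together with positive integers $B,M,P,V$ and a rational $\Lambda$, such that:

1. $B$ divides $M$, $M>kBt$, $V=O(N^c)$ and $Q=O(N^ct)$.
2. The regular scheme with states $(j_g)$ has $D=Mv+B\sum_g y_g(j_g)$ for some integer $v\in[0,V]$.
3. For every multiple $D^*$ of $B$, the schemes with at most $(2a+1)k$ zones that satisfy $D\le D^*$ and $L\le\Lambda-D^*/P$ are exactly the regular schemes with $D=D^*$.

The computation takes time $O(N^c\operatorname{polylog}t)$. The implied constants depend computably on $a$ and $k$ only.

*Proof.* See appendix. □

**Theorem 5.** Fix $w$ and $\kappa$ with $m\ge5$. For arbitrarily large $n$, the class $\mathcal C(w,\kappa)$ contains an instance with $n$ cells and $\Omega(n^{\lfloor m/5\rfloor})$ efficient pairs.

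*Proof.* See appendix. □

**Corollary 5.1.** For every $\varepsilon>0$ and $\kappa>1$ there is a $w$ such that $\mathcal C(w,\kappa)$ contains instances with arbitrarily large $A$, at most $A^\varepsilon$ cells, and at least $A^{1-\varepsilon}$ efficient pairs.

Consequently, no algorithm that lists the steps of the curve, as the table of [10] does, can run in time $f(w)A^{1-\varepsilon}n^{O(1)}$, for any function $f$ and any $\varepsilon>0$.

## 4. Complexity of a single delay constraint

In *$k$-SUM* we are given a positive integer $t$ and $k$ lists, each containing at most $N$ integers in $[0,t]$. The question is whether one integer from each list can be chosen so that their sum is $t$. This problem is W[1]-hard with parameter $k$ [2,8].

Each reduction below produces several instances. The original answer is yes exactly when one of them has answer yes.

**Theorem 6.** Fix $w$ and $\kappa$, on which the implied constants may depend.

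1. If $1\le k\le m/5$, then $k$-SUM reduces in time $O(N^c\operatorname{polylog}t)$ to $O(N^c)$ decision instances in $\mathcal C(w,\kappa)$. Each has $n=O(N)$ and $A=O(N^ct)$.
2. A decision instance in $\mathcal C(w,\kappa)$ reduces in time $O(n^c\operatorname{polylog}A)$ to $O(\log^3A)$ instances of $\lfloor6m+2\rfloor$-SUM. Each has $N=O(n^4)$ and $\log t=O(\log A)$.

*Proof.* See appendix. □

Let $\sigma(k)$ be the infimum of the exponents $e$ for which $k$-SUM is solvable in time $O(N^e\operatorname{polylog}t)$. Define $\sigma_B(w,\kappa)$ in the same way for the decision problem on $\mathcal C(w,\kappa)$, using time $O(n^e\operatorname{polylog}A)$. Composing algorithms with the two reductions gives the following.

**Corollary 6.1.** If $m\ge5$, then

$$\sigma(\lfloor m/5\rfloor)-c\ \le\ \sigma_B(w,\kappa)\ \le\ 4\sigma(\lfloor6m+2\rfloor)+c.$$

Moreover, for $0<\varepsilon<1$ and $d\ge0$, an $O(A^{1-\varepsilon}n^d)$ algorithm on $\mathcal C(w,\kappa)$ would solve $\lfloor m/5\rfloor$-SUM in time $O(t^{1-\varepsilon}N^{d+c})$.

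We can also say how close to uniform the distribution must be for the problem to become easy.

**Corollary 6.2.** Let $\kappa(w)\ge1$ be computable, rational-valued and non-increasing. Restrict problem B so that instances with zone limit $w$ have spread at most $\kappa(w)$.

1. If $w\ln\kappa(w)$ is bounded, the problem is solvable in $4^w$ times a polynomial in the input length.
2. Otherwise, it is W[1]-hard with parameter $w$, under Turing reductions.

*Proof.* See appendix. □

## 5. Conclusion

Up to constant factors and an additive constant, $\min\{w,\sqrt{w\ln\kappa}\}$ is the exponent of the worst-case size of the cost–delay curve. It is also the order of the number of summands in an equivalent $k$-SUM problem. The exponent of $A$ in the running time of [10] cannot be lowered by any method that lists the curve in time polynomial in $n$.

Our lower bounds fix $w$ and let $n$ grow, and their implied constants deteriorate rapidly with $w$. They do not predict running times in small location areas. The gap between the coefficients $1/5$ and $18$ remains open.

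## Appendix. Proofs

We will use the following identity. For a path from $x$ to $y$, with $q(z)=-T'(z)$,

$$L(s)-\int_x^yT=\sum_{i=0}^{r-1}\ \iint_{s_i<z<z'<s_{i+1}}q(z)\,dz\,dz'.\tag{A.1}$$

### Proof of theorem 1

The case $r=1$ is trivial. Let $r\ge2$ and $\beta=q_y$, where $y$ is the right endpoint. All weights in the run lie in $[\beta,(1+1/r)\beta]$.

Take two runs $s,s'$ with the given endpoints. Put

$$v=s'-s,\qquad S=\sum_{i=0}^{r-1}(v_{i+1}-v_i)^2,\qquad f(\tau)=L(s+\tau v)\quad(0\le\tau\le1).$$

Each term of $f$ is a positive affine function times a convex piecewise linear function. Hence $f$ is continuous and piecewise quadratic, and every jump of $f'$ is upward.

Away from the breakpoints, let $-b_i$ be the right derivative of $T$ at $s_i+\tau v_i$. Since $v_0=v_r=0$,

$$f''=2\sum_{i=0}^{r-1}b_iv_i(v_i-v_{i+1})
=\sum_{i=0}^{r-1}b_i(v_{i+1}-v_i)^2-\sum_{i=1}^{r-1}(b_{i-1}-b_i)v_i^2.$$

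The differences $b_{i-1}-b_i$ are nonnegative and sum to at most $\beta/r$. Also $2|v_i|\le\sum_j|v_{j+1}-v_j|$, so $v_i^2\le rS/4$ by Cauchy–Schwarz. Thus $f''\ge3\beta S/4$, and

$$f(1/2)\le\frac{f(0)+f(1)}2-\frac{3\beta S}{32}.\tag{A.2}$$

We now use the parity argument familiar from integer Helly theorems [7]. Choose one run for each efficient pair, and classify these runs by the parities of their $r-1$ interior boundaries.

Suppose that $s,s'$ are in the same class, with $L(s)<L(s')$ and therefore $D(s)>D(s')$. Their midpoint is a run. By convexity of $T$ its delay is below $D(s)$, so its cost exceeds $L(s)$. The vector $v$ is nonzero, has even entries and vanishes at both ends, so $S\ge8$. Then (A.2) gives $L(s')-L(s)>3\beta/2$.

By (A.1), all the costs lie in an interval of length $\beta n^2$. Each of the $2^{r-1}$ classes therefore has at most $n^2$ members. □

### Proof of theorem 2

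*Splitting into runs.* If $\ln\kappa\ge w$, make every zone a run. This gives at most $w=m$ runs.

Otherwise, take an integer $\ell\ge1$ and assign cell $i$ to the *band* with index

$$\left\lfloor\frac{\ln(q_1/q_i)}{\ln(1+1/\ell)}\right\rfloor.$$

There are $J\le1+2\ell\ln\kappa$ bands. At most $J-1$ zones meet more than one band, and each of these is a run by itself. The zones contained in any one band are consecutive. Cutting them into groups of at most $\ell$ gives runs. The total number of runs is at most

$$(J-1)+(w/\ell+J)\le w/\ell+4\ell\ln\kappa+1.$$

If $w\ln\kappa\le1$, choose $\ell=w$ to obtain at most $4m+2$. Otherwise choose $\ell=\lfloor\sqrt{w/\ln\kappa}\rfloor$ to obtain at most $6m+1$.

*Counting.* Put $R=\lfloor6m+2\rfloor$. In a scheme attaining an efficient pair, each run is efficient for its endpoints and number of zones, since otherwise it could be replaced. There are fewer than $2^w$ sequences of zone counts and at most $n^R$ choices of endpoints. For each choice, theorem 1 leaves at most $2^wn^{2R}$ combinations of pairs. The total is at most $4^wn^{3R}$.

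*Algorithm.* For each $y$ and each $r$ up to the zone limit, keep the efficient pairs of paths from $0$ to $y$ with exactly $r$ zones. The same count bounds each list. To form a list, add $((y-x)T(x),T(x))$ to the pairs for $(x,r-1)$, for all $x<y$. Then sort and discard dominated pairs. Merging the lists for $y=n$ gives the curve, and back pointers recover the schemes. □

### Proof of theorem 3

We charge $\mu=\rho U^2/2$ for each zone. Such a multiplier is a standard device for paths with a prescribed number of edges [4].

Call a nonempty intersection of a zone with segment $i$ a *piece*, and measure its length in units of $u_i$. Suppose that a zone has consecutive pieces of lengths $z_1,\dots,z_p$. Its term in (A.1), plus $\mu$, equals $U^2$ times

$$Z=\frac\rho2+\frac12\sum_i z_i^2+\sum_{i<i'}\rho^{i'-i}z_iz_{i'}.$$

Define

$$\theta(z)=\begin{cases}\rho(z-z^2/2),&0\le z\le1,\\ \rho/2,&z\ge1,\end{cases}
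\qquad \varphi(z)=\frac{z^2}2+\theta(z).$$

Note that $\theta(z)<\rho z$ for $z>0$.

**Claim 1.** *We have $Z\ge\sum_i\varphi(z_i)$. Equality holds exactly when $p=1$ and $z_1\ge1$, or $p=2$ and $z_1+z_2=1$.*

For $p=1$, the difference between the two sides is $\rho/2-\theta(z_1)$. For $p=2$ with both lengths at most 1, it is $\frac\rho2(1-z_1-z_2)^2$. For $p=2$ with $z_1>1$, it is $\rho z_1z_2-\theta(z_2)>0$, and the case $z_2>1$ is symmetric.

For $p\ge3$, the interior pieces have length $a+1$. The first two pieces already give a strict inequality. Each later piece satisfies $\theta(z_i)<\rho z_{i-1}z_i$. This proves the claim.

**Claim 2.** *The pieces of one segment satisfy*

$$\sum\varphi(z)\ge\Gamma:=\frac{(a+1)(2a+1)}{2a}.$$

*If one piece has length $\alpha\in(0,1)$, equality holds exactly when the others are $a$ pieces of length $(a+1-\alpha)/a$.*

On $[0,1]$, the function $\varphi(z)=\rho z-z^2/(2a)$ is strictly concave and vanishes at 0. If two lengths lie in $(0,1)$, move them apart, preserving their sum, until one reaches 0 or 1. This strictly decreases $\sum\varphi$.

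It therefore suffices to consider one length $\alpha\in[0,1)$ and $j\ge1$ lengths that are at least 1. The latter have sum $H=a+1-\alpha>a$. Then

$$\sum\varphi(z)\ge\varphi(\alpha)+\frac{H^2}{2j}+\frac{j\rho}2
=\Gamma+\frac{(a-j)\bigl(H^2-(a+1)j\bigr)}{2aj},$$

with equality exactly when the $j$ lengths are equal. The last fraction is positive for $j<a$ and zero for $j=a$. The only other possibility is $j=a+1$ and $\alpha=0$, where it is again zero. This proves the claim.

Together, the claims show that every scheme with $r$ zones satisfies

$$L+\mu r\ge\int_0^nT+2k\Gamma U^2.\tag{A.3}$$

For state $j$ of block $g$, put $\alpha=j/N_g$. The zone containing the junction has pieces $\alpha$ and $1-\alpha$. The remaining pieces in the left and right segments have respective lengths

$$\eta=\frac{h}{u_{2g}}=\frac{a+1-\alpha}{a},\qquad
\eta'=\frac{h'}{u_{2g+1}}=\frac{a+\alpha}{a}.\tag{A.4}$$

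There are $a$ of each, and both lengths lie in $(1,2)$. Thus regular schemes attain equality in (A.3). They use all $(2a+1)k$ permitted zones, so they minimize $L$.

Any other minimizer must attain equality in both claims throughout. Suppose that it has no boundary at a junction. By claim 1, the zone containing each junction has pieces $\alpha$ and $1-\alpha$ for some $\alpha\in(0,1)$. By claim 2, the other pieces of that block are as in (A.4). They are longer than 1, so claim 1 makes each of them a whole zone.

The block is therefore divided as in (3), with the real number $j=\alpha N_g$. Since $h,h'$ are integers and the block length $(a+1)h+ah'$ is divisible by $a$, the size $h$ is divisible by $a$. Hence $j$ is an integer and the scheme is regular. □

### Proof of theorem 4

All schemes in this proof have at most $(2a+1)k$ zones. Let $T_0$ be the function $T$ of the base distribution. We perturb it twice.

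*Step 1: obtaining strict convexity while preserving the ties.* Put

$$\psi(x,u)=(U/u)^3\,x\bigl(2ax-(2a+1)^2u\bigr).$$

This is nonpositive for $0\le x\le(a+1)u$. Define an integer function $E_1$ on block $g$ as follows.

- Left of the junction, at distance $x$ from the left end of the block, its value is $\psi(x,u_{2g})$.
- Right of the junction, at distance $x$ from the right end, its value is $\psi(x,u_{2g+1})$.

In particular, $E_1$ vanishes at the ends of blocks. Let $b$ be the largest absolute value assigned so far, over all blocks. At every junction, set $E_1=K:=nb+1$. Now put

$$W=3(2a+1)K,\qquad T_1=WT_0+E_1.$$

Every second difference of $T_1$ is at least 1. Inside a segment, this follows from the quadratic term of $\psi$, and raising the junction value only increases the second differences beside it. Where two segments meet, the second difference is at least $W-4K\ge1$. Since $W>2K$, the function $T_1$ also decreases to $T_1(n)=0$.

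In a regular scheme, a block contributes $G(\eta)+G(\eta')$ to $L_{E_1}$, where

$$G(\eta)=U^3\left(2a\eta^3\sum_{i=1}^a i^2-(2a+1)^2\eta^2\sum_{i=1}^a i\right).$$

This cubic has its inflection point at $\eta_0=(2a+1)/(2a)$. By (A.4), $\eta+\eta'=2\eta_0$. A cubic is centrally symmetric about its inflection point, so the contribution is $2G(\eta_0)\le0$ in every state. All regular schemes therefore have a common value $L_1$ of $L_{T_1}$.

Consider a scheme that is not regular. By theorem 3, either its integer cost $L_{T_0}$ exceeds the minimum, or it has a boundary at a junction. In the first case, $WL_{T_0}$ increases by at least $W$, while $L_{E_1}\ge-nb$. In the second case, $L_{E_1}\ge K-nb=1$. In both cases,

$$L_{T_1}\ge L_1+1.\tag{A.5}$$

*Step 2: inserting the labels.* Put

$$V=nT_1(0),\qquad P=8nV,\qquad B=2knP,\qquad M=32n^2Bt.$$

Fix a state $j$ of block $g$, and let $y=y_g(j)$. Let $d\in[0,V]$ be the sum of $T_1$ over the left boundaries of its $2a+1$ zones. We have $1\le h'-h=(2a+1)j\le n$. Let $X'$ be an integer nearest to

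$$-\frac{hBy+(Md+By)/P}{h'-h},$$

and put $X=By-X'$. Then

$$X+X'=By,\qquad \left|hX+h'X'+\frac{Md+By}{P}\right|\le\frac n2.\tag{A.6}$$

Furthermore,

$$|X|,|X'|\le(n+3)Bt+\frac{MV}{P}\le\frac{M}{4n}.$$

Define $E_2=X$ at distance $h$ from the left end of the block, and $E_2=X'$ at distance $h'$ from its right end. Do this for every state of every block, and put $E_2=0$ elsewhere.

These assignments do not interfere. The distances $h$ and $h'$ each determine $j$, and lie strictly between one and two units of their respective segments. Every other interior boundary of a state lies more than two units from the corresponding end. A regular scheme thus meets precisely the two positions assigned to its own state in each block.

Finally, set $T=MT_1+E_2$ and take $T(i-1)-T(i)$ as the new weight of cell $i$.

*Step 3: checking the weights.* The second differences of $T$ are at least $M-4\|E_2\|\ge0$, so the weights are non-increasing. Each differs from $MW$ times its base weight by at most $2MK+2\|E_2\|\le3MK$. This is a relative error of at most $1/(2a+1)$. The weights are therefore positive, with spread at most

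$$\rho^{2(2k-1)}\cdot\frac{2a+2}{2a}\le\rho^{4k}.$$

Both $n$ and $U$ are $O(N)$. Each of $b,K,W,T_1(0),V,P,B$ is bounded by a fixed power of $N$ times a constant depending on $a,k$. Also $Q=MT_1(0)$. This gives part 1 and the running time.

*Step 4: checking the schemes.* Part 2 follows from the equality in (A.6), with $v=D_{T_1}(s)$.

Put $\Lambda=ML_1+kn/2$. Summing the inequality in (A.6) over the blocks shows that every regular scheme satisfies

$$\Lambda-kn\le L+D/P\le\Lambda.\tag{A.7}$$

By (A.5), every other scheme has $L\ge M(L_1+1)-M/4>\Lambda$.

A scheme meeting the two bounds in part 3 has $L+D/P\le\Lambda$, so it is regular. Then (A.7) gives $0\le D^*-D\le knP<B$. Both delays are multiples of $B$, so they are equal. Conversely, a regular scheme with $D=D^*$ meets the bounds by (A.7). □

### Proof of theorem 5 and corollary 5.1

For any integer $1\le k\le m/5$, choose $a=\lfloor w/(3k)\rfloor$. Then $a\ge1$ and $a\ge w/(6k)$. Hence

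$$(2a+1)k\le w,\qquad \ln\rho^{4k}\le\frac{4k}{a}\le\frac{24k^2}{w}\le\ln\kappa.\tag{A.8}$$

With zone limit $(2a+1)k$, the instances of theorem 4 therefore belong to $\mathcal C(w,\kappa)$.

Take $k=\lfloor m/5\rfloor$ and $t=N^k$. Block $g$ has at least $N$ states. Label them with $0,N^g,\dots,(N-1)N^g$, using each label at least once. The label sums take $N^k$ values. By parts 1 and 2 of theorem 4, the regular schemes have at least $N^k$ different delays.

Use any one of these delays as $D^*$ in part 3, and take a cheapest scheme meeting the two bounds. Its pair is efficient, because a dominating scheme would also meet those bounds and so would have the same delay and a lower cost. There are thus at least $N^k=\Omega(n^k)$ efficient pairs.

These instances have $n=O(N)$ and $N^k\le A=O(N^{k+c})$. For fixed $\kappa>1$, we can choose $w$ so large that $1/k<\varepsilon$ and $k/(k+c)>1-\varepsilon$. Letting $N$ grow proves the corollary. □

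### Proof of theorem 6

*Part 1.* We may assume that all the lists are nonempty. Choose $a$ as for (A.8). Label the states of each block with the corresponding list, using every entry at least once, and apply theorem 4. For each integer $v\in[0,V]$, form the decision instance with

$$D^*=Mv+Bt,\qquad L^*=\lfloor\Lambda-D^*/P\rfloor.$$

Its answer is yes exactly when some regular scheme has delay $D^*$. Since $kBt<M$, this occurs for some $v$ exactly when some choice of labels sums to $t$.

*Part 2.* Put $R=\lfloor6m+2\rfloor$. List all tuples $(x,y,r,L,D)$ in which $r\le w$ and $(L,D)$ is efficient among runs from $x$ to $y$ with $r$ zones. Add the empty tuples $(x,x,0,0,0)$.

By theorem 1, there are $O(n^4)$ tuples. Every nonempty prefix of a run is a run. The recurrence in theorem 2, started at each $x$ and restricted to runs, therefore computes the tuples in time $O(n^c\operatorname{polylog}A)$.

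By the splitting in theorem 2, the answer is yes exactly when some $R$ tuples satisfy

$$x_1=0,\qquad y_i+(n-x_{i+1})=n\quad(1\le i<R),\qquad y_R=n,$$

together with the three upper bounds on $\sum r_i$, $\sum L_i$ and $\sum D_i$. We may assume that these bounds are integers in $[0,A^2]$.

We remove the inequalities by comparing binary prefixes, following [12,15]. For nonnegative integers $z_1,\dots,z_R,Z$, put

$$\Delta_e=\lfloor Z/2^e\rfloor-\sum_i\lfloor z_i/2^e\rfloor.$$

Then $\sum z_i\le Z$ holds exactly when $0\le\Delta_0<R$, or $R\le\Delta_e<2R$ for some $e\ge0$. Indeed, $\Delta_e\ge R$ implies the inequality. Conversely, if $\Delta_0\ge R$, take the largest $e$ with $\Delta_e\ge R$. It satisfies $\Delta_e\le2\Delta_{e+1}+1<2R$.

Only $O(\log A)$ values of $e$ matter. The three inequalities thus give $O(\log^3A)$ alternative systems of $R+4$ equations. In each equation, every tuple contributes a nonnegative integer to the left side. Discard systems with a negative right side.

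Combine the equations of each remaining system as digits in a base larger than every possible left or right side. There are no carries, so the system becomes one $R$-SUM equation. Delete the entries that exceed its target. All numbers have $O(\log A)$ bits. □

### Proof of corollary 6.2

Part 1 follows from theorem 2, since $m$ is bounded.

For part 2, let a $k$-SUM instance be given. Some $w$ satisfies $\min\{w,\sqrt{w\ln\kappa(w)}\}\ge5k$. By (A.8) and monotonicity of $\kappa$, some integer $a\ge1$ satisfies

$$(1+1/a)^{4k}\le\kappa\bigl((2a+1)k\bigr).$$

Such an $a$ can be found by search, in time depending only on $k$. Apply the reduction in part 1 of theorem 6 with this $a$. It produces instances of the restricted problem whose zone limit depends only on $k$. Its running time is a computable function of $k$ times a fixed polynomial in the input length. □
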